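# Exact minimax prediction in functional linear models with stationary samples and circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-step prediction in the functional linear model when the sample is a stationary sequence, with no mixing or ergodicity assumption. For every covariance operator and every ellipsoid of slopes that is infinite dimensional in the prediction norm, we determine the minimax prediction error up to a factor $1+o(1)$. Pinsker's formula, which governs independent samples, is replaced by Shannon's capacity when the curves are dependent, and by Kolmogorov's entropy when the errors are dependent too. With circular data, one predictor attains the entropy bound without knowing the eigenvalues, the smoothness, the noise level or the dependence. Over Sobolev classes, the worst dependence divides the sample size by an explicit constant if the eigenvalues decrease polynomially. If they decrease exponentially, it slows the rate by a factor $\ln n$.

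**Keywords.** Functional linear model, stationary sequence, mean squared prediction error, exact minimax risk, adaptation.

**MSC2020:** 62R10 - 62M20 - 62G08 - 62C20

## 1 Introduction

Periodic curves are often obtained by cutting one long record into days or years. Forecasting tomorrow's ozone peak from today's concentration curve is a typical example. Successive curves are then dependent, usually in an unknown way, and the new curve is the continuation of the sample. In this paper we consider the functional linear model

$$Y_i=\int_0^1\beta(t)X_i(t)\,dt+\varepsilon_i=\langle\beta,X_i\rangle+\varepsilon_i,\qquad i\in\mathbf Z,\tag{1}$$

where $(X_i,\varepsilon_i)$ is a stationary sequence with values in $\mathbf L^2([0,1])\times\mathbf R$. We observe $(X_i,Y_i)_{1\le i\le n}$ and $X_{n+1}$, and we ask how well $Y_{n+1}$ can be predicted when nothing is assumed about the dependence.

For independent samples the problem is well understood. Minimax rates are given by Crambes *et al.* (2009) and Cardot and Johannes (2010). Exact constants of the type found by Pinsker (1980) appear in Goldenshluger and Tsybakov (2001, 2003) and Meister (2011). Comte and Johannes (2010) studied adaptation with circular data, for which the covariance operator is diagonal in the Fourier basis. Our starting point is the work of Brunel and Roche (2015). They showed in that setting that a penalized least squares estimator reaches the optimal prediction rate although the eigenvalues defining the risk are unknown. Other covariance operators are treated by Cai and Yuan (2012) and Brunel *et al.* (2016). The theory of Brunel and Roche requires independent curves, whereas their application is a series of daily ozone curves.

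Existing results for dependent functional data rely on weak dependence (Hörmann and Kidziński, 2015; Pham and Panaretos, 2018) or on a stable autoregressive structure (Mas and Roche, 2026). Some such condition is needed to estimate $\beta$, since nothing else excludes $X_1=X_2=\cdots$. Prediction is different. Han *et al.* (2023, 2024) showed that Markov, hidden Markov and renewal processes can be predicted without mixing conditions, and found the minimax risks up to constant factors. Their averaging device, combined with regret bounds for online regression (Vovk, 2006; Rakhlin and Sridharan, 2014), gives upper bounds in regression as well. It does not tell us what dependence actually costs.

We compute this cost exactly. Theorem 2 expresses the minimax risk through the capacity or the entropy of the ellipsoid of slopes. It requires no regularity of the eigenvalues and no alignment between the ellipsoid and the covariance operator. Theorem 3 shows that the entropy bound is attained adaptively with circular data. For slopes of Sobolev smoothness $k$ and eigenvalues $\lambda_j$, the outcome is as follows, with $s=k+a$.

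| Sample | $\lambda_j\sim c\,j^{-2a}$: size of an equivalent independent sample | $\ln\lambda_j\sim-j^{2a}$: minimax risk |
|---|---|---|
| Independent (known) | $n$ | of order $(\ln n)^{1/2a}/n$ |
| Dependent curves, with known law | $\dfrac{n}{2s+2}$ | $\dfrac{2a}{2a+1}\,\dfrac{\sigma^2(\ln n)^{1+1/2a}}{n}$ |
| Dependent curves and errors | $\dfrac{s\,n}{(s+1)(2s+1)}$ | $\dfrac{2a}{2a+1}\,\dfrac{\sigma^2(\ln n)^{1+1/2a}}{n}$ |

The main new ingredient is the least favourable sample. Each pair $(X_i,Y_i)$ in it has exactly the same Gaussian law as in the independent model, so the whole loss is due to dependence. The curves visit a few directions at a time, and the errors have almost no power at the frequencies used by the curves.

Several tools come from earlier work. Han *et al.* (2023, 2024) also use a random starting time to turn a cumulative risk into a one-step risk. The link between causal prediction and information goes back to Duncan (1970), and least favourable spectra are classical in robust prediction (Franke, 1985). Mourtada (2023) evaluates the related coding risks on ellipsoids up to constants. Our predictor combines the recursion of Moroshko and Crammer (2014), the clipped exponential weights of Gerchinovitz (2013), and weakly geometric blocks as in Goldenshluger and Tsybakov (2001).

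Section 2 sets the framework and Section 3 defines the predictor. The risk bounds are given in Section 4. The lower bound and the technical lemmas are proved in Appendix A.

## 2 Theoretical framework

### 2.1 Stationary samples

We fix $\sigma>0$ and a nonnegative nuclear operator $\Gamma$ on $\mathbf L^2([0,1])$. We write $\|f\|_\Gamma^2=\langle\Gamma f,f\rangle$ and $N=n+1$. The Euclidean norm is denoted by $|\cdot|$. Two assumptions will be used.

$(\mathcal H_{\mathbf{Stat}})$: *The sequence $(X_i,\varepsilon_i)_{i\in\mathbf Z}$ is strictly stationary, $\mathbf E\langle f,X_0\rangle^2\le\|f\|_\Gamma^2$ for all $f$, and*
$$\mathbf E[\varepsilon_0\mid X_i,\ i\le0]=0,\qquad \mathbf E[\varepsilon_0^2\mid X_i,\ i\le0]=\sigma^2 .$$

$(\mathcal H_{\mathbf{Exp}})$: $\ \mathbf E\exp\big((\|X_0\|^2+\varepsilon_0^2)/A^2\big)\le2$.

The constant $A$ is fixed and large enough for $(\mathcal H_{\mathbf{Exp}})$ to hold when $X_0\sim\mathcal N(0,\Gamma)$ and $\varepsilon_0\sim\mathcal N(0,\sigma^2)$ are independent.

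The conditions on the errors in $(\mathcal H_{\mathbf{Stat}})$ cover any centred stationary noise of variance $\sigma^2$ that is independent of the curves. They also cover homoscedastic martingale differences that feed back into later curves. We denote by $\mathcal P$ the set of laws of $(X_i,\varepsilon_i)_{i\in\mathbf Z}$ satisfying both assumptions. We denote by $\mathcal P_0\subset\mathcal P$ the set of laws under which the errors are i.i.d. and independent of the curves.

### 2.2 Risk—Excess prediction error

A predictor $\hat Y$ is a measurable function of $(X_i,Y_i)_{1\le i\le n}$ and $X_N$. We compare it with the oracle $\langle\beta,X_N\rangle$ through
$$R(\hat Y,P,\beta):=\mathbf E(Y_N-\hat Y)^2-\sigma^2 .$$
For $P\in\mathcal P_0$ this equals $\mathbf E(\hat Y-\langle\beta,X_N\rangle)^2$. For an independent sample with covariance operator $\Gamma$ and $\hat Y=\langle\hat\beta,X_N\rangle$, it is the usual risk $\mathbf E\|\hat\beta-\beta\|_\Gamma^2$.

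### 2.3 Entropy and capacity of an ellipsoid

Let $\Lambda$ be a bounded self-adjoint operator and
$$\Theta:=\{\Lambda\vartheta:\ \|\vartheta\|\le1\}.$$
We suppose that the nuclear operator $T=\Lambda\Gamma\Lambda$ has infinitely many nonzero eigenvalues $\rho_1\ge\rho_2\ge\cdots>0$, with orthonormal eigenfunctions $e_j$. The numbers $\sqrt{\rho_j}$ are the semi-axes of $\Theta$ for $\|\cdot\|_\Gamma$. With $r_j:=N\rho_j/\sigma^2$ and $\ln_+=\max(\ln,0)$, we define
$$H_n:=\min_{u>0}\Big\{u+\sum_j\ln_+\frac{r_j}u\Big\},\qquad C_n:=\max\Big\{\sum_j\ln(1+r_jp_j):\ p_j\ge0,\ \sum_jp_j\le1\Big\}.$$
Thus $C_n/2$ is the Shannon capacity of the associated Gaussian channel. Moreover,
$$\frac{\sigma^2H_n}N=\min_{z>0}\Big\{z^2+\frac{2\sigma^2}N\sum_j\ln_+\frac{\sqrt{\rho_j}}z\Big\},$$
where the sum is the classical volumetric expression for the Kolmogorov $z$-entropy of $\Theta$. In all asymptotic statements, $\Gamma$, $\Lambda$, $\sigma$ and $A$ are fixed and $n\to\infty$.

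**Lemma 1.** *For $n$ large, let $D=\max\{j:r_j\ge j\}$, and let $u_*$ solve $\sum_j(1/u_*-1/r_j)_+=1$.*

1. *The number $V:=D+\sum_{j\le D}\ln(r_j/D)$ satisfies $V\le H_n\le V+1$.*
2. *We have $C_n=\sum_j\ln_+(r_j/u_*)$ and $u_*\le C_n\le H_n$.*
3. *The quantities $C_n/\ln n$, $D$ and $u_*$ tend to infinity, while $D$ and $\#\{j:r_j>u_*\}$ are $o(n)$.*

## 3 Prediction procedure

### 3.1 Definition of one predictor

A *model* $m$ is a finite family of functions $(\psi_1,\dots,\psi_d)$. We set
$$\Psi_mX:=(\langle\psi_j,X\rangle)_{j\le d},\qquad \Gamma_m:=(\langle\Gamma\psi_i,\psi_j\rangle)_{i,j\le d}.$$
Fix $\delta\in(0,1)$ and let $x_t:=\Psi_mX_t\,\mathbf 1\{|\Psi_mX_t|^2\le\delta\}$. Starting from $v_0=0\in\mathbf R^d$ and $G_0=I$, we predict $Y_t$ by $g_t^m:=v_{t-1}'x_t$ and update
$$v_t=v_{t-1}+(Y_t-g_t^m)\,G_{t-1}x_t,\qquad G_t=G_{t-1}-G_{t-1}x_tx_t'G_{t-1}.\tag{2}$$

### 3.2 Aggregated predictor

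Let $\mathcal M_n$ be a finite collection of models, with positive weights $\pi_m$ summing to one. Put $M_1=0$ and $M_t=\max_{1\le i<t}|Y_i|$. Let $[y]_t$ be the projection of $y$ on $[-M_t,M_t]$, and consider the contrast
$$\gamma_t(m):=\sum_{i=1}^t\big([Y_i]_i-[g_i^m]_i\big)^2 .$$
We set $F_t=0$ if $M_t=0$. Otherwise, with $\eta_t=1/(8M_t^2)$,
$$F_t:=\frac{\sum_m\pi_m\,e^{-\eta_t\gamma_{t-1}(m)}\,[g_t^m]_t}{\sum_m\pi_m\,e^{-\eta_t\gamma_{t-1}(m)}} .$$
This defines $F_t$ as a function of $t-1$ pairs and one new curve. Following Han *et al.* (2023, 2024), we apply it to the $t-1$ *most recent* pairs and average over $t$:
$$\tilde Y:=\frac1N\sum_{t=1}^NF_t\big((X_i,Y_i)_{N-t<i<N},\,X_N\big).\tag{3}$$

## 4 Main results—Risk bounds

### 4.1 Oracle inequality

We associate with each model the quantity
$$\mathrm{crit}(m,\beta):=\min_{v\in\mathbf R^d}\Big\{\Big\|\beta-\sum_jv_j\psi_j\Big\|_\Gamma^2+\frac{|v|^2}N\Big\}+\frac{\sigma^2}N\ln\det(I+N\Gamma_m).$$

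**Theorem 1.** *Under $(\mathcal H_{\mathbf{Stat}})$, for all $n\ge1$, $\beta\in\mathbf L^2([0,1])$ and $m\in\mathcal M_n$,*
$$R(\tilde Y,P,\beta)\le\frac{\mathrm{crit}(m,\beta)}{(1-\delta)^2}+\mathbf E\big[\langle\beta,X_0\rangle^2\mathbf 1_{\{|\Psi_mX_0|^2>\delta\}}\big]+\frac{2+8\ln(1/\pi_m)}N\,\mathbf E\max_{1\le t\le N}Y_t^2 .\tag{4}$$

*Remark 1.* Under $(\mathcal H_{\mathbf{Exp}})$, Jensen's inequality gives
$$\mathbf E\max_{1\le t\le N}(\|X_t\|^2+\varepsilon_t^2)\le A^2\ln(2N).$$
Hence $\mathbf E\max_tY_t^2=O(\ln n)$. Suppose also that $|\Psi_mX|^2\le C\|X\|^2/u$, with $C$ fixed and $\delta u/\ln n\to\infty$. Then the second term in (4) is $o(1/n)$, by the Cauchy–Schwarz and Markov inequalities. Both bounds are uniform over $\mathcal P$ and $\Theta$.

*Proof.* We use two deterministic inequalities. They are versions of results of Moroshko and Crammer (2014) and Gerchinovitz (2013), and are proved in Appendix A.

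**Lemma 2.** *Let $w_t=(1-x_t'G_{t-1}x_t)^{-1}$. Then $1\le w_t\le(1-\delta)^{-1}$, and for all $v\in\mathbf R^d$,*
$$\sum_{t=1}^N(Y_t-g_t^m)^2\le|v|^2+\sum_{t=1}^Nw_t(Y_t-v'x_t)^2,\qquad \sum_{t=1}^N(w_t-1)\le\frac{\ln\det\big(I+\sum_{t=1}^Nx_tx_t'\big)}{(1-\delta)^2}.$$

**Lemma 3.** *For all $m\in\mathcal M_n$,*
$$\sum_{t=1}^N(Y_t-F_t)^2\le\sum_{t=1}^N(Y_t-g_t^m)^2+\big(2+8\ln(1/\pi_m)\big)\max_{1\le t\le N}Y_t^2 .$$

By convexity, and then by stationarity applied to each term of (3),
$$\mathbf E(Y_N-\tilde Y)^2\le\frac1N\sum_{t=1}^N\mathbf E(Y_t-F_t)^2 .\tag{5}$$
The weight $w_t$ depends only on $X_1,\dots,X_t$. On the event $|\Psi_mX_t|^2>\delta$ we have $x_t=0$ and $w_t=1$. Conditioning on $(X_i)_{i\le t}$ therefore gives
$$\mathbf E[w_t(Y_t-v'x_t)^2]\le\sigma^2\,\mathbf Ew_t+\frac{\|\beta-\sum_jv_j\psi_j\|_\Gamma^2}{1-\delta}+\mathbf E\big[\langle\beta,X_0\rangle^2\mathbf 1_{\{|\Psi_mX_0|^2>\delta\}}\big].$$
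Since $\ln\det$ is concave and increasing, and $\mathbf E[x_tx_t']\preceq\Gamma_m$, we also have
$$\mathbf E\ln\det\Big(I+\sum_tx_tx_t'\Big)\le\ln\det(I+N\Gamma_m).$$
We insert these bounds and the two lemmas in (5), and minimize over $v$. □

### 4.2 Exact minimax risk

**Theorem 2.** *For all $\Gamma$ and $\Theta$ as in Section 2:*

**(a) Dependent curves and errors.**
$$\inf_{\hat Y}\ \sup_{P\in\mathcal P}\ \sup_{\beta\in\Theta}R(\hat Y,P,\beta)\sim\frac{\sigma^2H_n}n .$$

**(b) Dependent curves, independent errors.**
$$\sup_{P\in\mathcal P_0}\ \inf_{\hat Y}\ \sup_{\beta\in\Theta}R(\hat Y,P,\beta)\sim\frac{\sigma^2C_n}n .$$

*In each case the lower bound holds for a single law $P_n$, which the predictor may know. Under $P_n$ the errors form a Gaussian sequence independent of the curves, and each curve has law $\mathcal N(0,\Gamma)$.*

*Remark 2.* In (a) the predictor does not know $P$, and knowing it would not help in the worst case. In (b) the predictor may use the law of the curves. The minimax risk over $\mathcal P_0$ with an unknown law lies asymptotically between the two values. The theorem determines it exactly only when $C_n\sim H_n$, as in the exponential case below.

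*Proof.* We first prove the upper bound in (a). For $u\ge D+1$, consider the model $m(u)$ given by
$$\psi_j=\sqrt{\mu_j}\,\Lambda e_j\quad(j\le D),\qquad \mu_j=\sigma^{-2}(1/u-1/r_j)_+ .\tag{6}$$
Since $r_{D+1}<D+1$, we have $\mu_j=0$ for $j>D$. The matrix $\Gamma_m$ is diagonal with entries $\mu_j\rho_j$, and $1+N\mu_j\rho_j=\max(1,r_j/u)$ for all $j$. For $\beta=\Lambda\vartheta\in\Theta$, coordinatewise minimization gives
$$\mathrm{crit}(m(u),\beta)=\sum_j\frac{\rho_j\langle\vartheta,e_j\rangle^2}{\max(1,r_j/u)}+\frac{\sigma^2}N\sum_{j\le D}\ln_+\frac{r_j}u\le\frac{\sigma^2}N\,(H_n+u-D).\tag{7}$$
Indeed, the first sum is at most $\sigma^2u/N$, and $\sum_{j\le D}\ln_+(r_j/u)\le V-D$. Moreover,
$$|\Psi_mX|^2\le\|\Lambda\|^2\|X\|^2/(\sigma^2u).$$
Take $\mathcal M_n=\{m(u)\}$, with $u=D+1+H_n^{3/4}(\ln n)^{1/4}$ and $\delta=(\ln n/H_n)^{1/4}$. By Lemma 1 we have $\delta\to0$, $u-D=o(H_n)$ and $\delta u/\ln n\to\infty$. Theorem 1 and Remark 1 then bound the risk by $(1+o(1))\sigma^2H_n/n$.

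The remaining assertions follow from the next two statements, which are proved in Appendix A.

**Lemma 4.** *For every $P\in\mathcal P_0$,*
$$\inf_{\hat Y}\sup_{\beta\in\Theta}R(\hat Y,P,\beta)\le\frac{\sigma^2C_n+\|\Lambda\|^2A^2\ln(2N)}N .$$

**Proposition 1.** *There are laws $P_n^{(a)}\in\mathcal P$ and $P_n^{(b)}\in\mathcal P_0$, with the properties stated in Theorem 2, such that*
$$\inf_{\hat Y}\sup_{\beta\in\Theta}R(\hat Y,P_n^{(a)},\beta)\ge(1-o(1))\frac{\sigma^2H_n}n,\qquad \inf_{\hat Y}\sup_{\beta\in\Theta}R(\hat Y,P_n^{(b)},\beta)\ge(1-o(1))\frac{\sigma^2C_n}n .$$
□

### 4.3 Adaptation with circular data

The model (6) depends on $\Gamma$, $\Lambda$ and $\sigma$. With circular data this knowledge is unnecessary, even though a non-ergodic sample does not in general allow $\Gamma$ to be estimated. Let
$$\varphi_1\equiv1,\qquad\varphi_{2j}=\sqrt2\cos(2\pi j\,\cdot),\qquad\varphi_{2j+1}=\sqrt2\sin(2\pi j\,\cdot).$$

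For $n\ge16$, set $\delta=1/\ln\ln n$ and $I_n=1+\lceil2\ln N/\ln(1+\delta)\rceil$. We split the positive integers into the possibly empty blocks
$$\mathcal B_b=\{j:(1+\delta)^{b-1}\le j<(1+\delta)^b\},\qquad b\ge1 .$$
The collection $\mathcal M_n$ is indexed by the sequences $m=(i_1,\dots,i_{b_0})$ with $1\le b_0\le I_n$ and $i_b\in\{0,\dots,I_n-1\}$. The corresponding model and weight are
$$\psi_j=(1+\delta)^{-i_b/2}\varphi_j\quad(j\in\mathcal B_b,\ b\le b_0),\qquad\pi_m=I_n^{-b_0-1}.\tag{8}$$
The resulting predictor $\tilde Y$ depends only on the data.

**Theorem 3.** *Suppose that $\Gamma\varphi_j=\lambda_j\varphi_j$ and $\Lambda\varphi_j=\alpha_j\varphi_j$, where $(\lambda_j)$ and $(\alpha_j)$ are positive and nonincreasing. If $H_n/\big(\ln n\,(\ln\ln n)^3\big)\to\infty$, the predictor defined by (3) and (8) satisfies*
$$\sup_{P\in\mathcal P}\sup_{\beta\in\Theta}R(\tilde Y,P,\beta)\sim\frac{\sigma^2H_n}n .$$

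*Remark 3.* The growth condition is mild, since $H_n/\ln n\to\infty$ always holds. The collection (8) is chosen to cover all monotone sequences, and we have not tried to reduce its computational cost.

*Proof.* The lower bound follows from Theorem 2. For a model of the form $\psi_j=\sqrt{\tau_j}\,\varphi_j$, with $\tau_j=0$ for the unused indices,
$$\mathrm{crit}(m,\beta)=\sum_j\frac{\lambda_j\langle\beta,\varphi_j\rangle^2}{1+N\lambda_j\tau_j}+\frac{\sigma^2}N\sum_j\ln(1+N\lambda_j\tau_j).\tag{9}$$
Let $u=D+1+\ln n\,(\ln\ln n)^2$. The model $m(u)$ has this form with $\tau_j=\alpha_j^2\mu_j$. This sequence is nonincreasing, and $\tau_1\le\alpha_1^2/(\sigma^2u)\le1$ for $n$ large.

We approximate $m(u)$ by an element $\bar m$ of $\mathcal M_n$. Choose $b_0$ such that $D\in\mathcal B_{b_0}$. Then $b_0\le1+\ln D/\ln(1+\delta)\le I_n$. On each nonempty block $\mathcal B_b$ with $b\le b_0$, let $j_b$ be the first index, and let $\bar\tau_j$ be the smallest value $(1+\delta)^{-i}$, $0\le i<I_n$, which is at least $\tau_{j_b}$. Then
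$$\tau_j\le\bar\tau_j\le(1+\delta)\tau_{j_b}+N^{-2},\qquad j\in\mathcal B_b .$$
Replacing $\tau$ by $\bar\tau$ does not increase the first sum in (9). For the second sum, note that $l_j:=\ln(1+N\lambda_j\tau_j)$ is nonincreasing and that $j_b\ge\lceil j/(1+\delta)\rceil$ for $j\in\mathcal B_b$. Comparison with an integral gives
$$\sum_j\ln(1+N\lambda_j\bar\tau_j)\le(1+\delta)\sum_jl_{\lceil j/(1+\delta)\rceil}+\frac{\operatorname{tr}\Gamma}N\le(1+\delta)^2\sum_jl_j+\frac{\operatorname{tr}\Gamma}N .$$
By (7), $\mathrm{crit}(\bar m,\beta)\le(1+o(1))\sigma^2H_n/n$ uniformly on $\Theta$.

We now apply (4) to $\bar m$. Since $\max_j\bar\tau_j=O(1/u)$ and $\delta u/\ln n\to\infty$, its second term is $o(1/n)$. Since $D\le H_n$, we have $\ln(1/\pi_{\bar m})=O\big((\ln\ln n)^2\ln H_n\big)$. The third term is therefore
$$O\big(n^{-1}\ln n\,(\ln\ln n)^2\ln H_n\big),$$
which is $o(H_n/n)$ by the growth condition. □

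### 4.4 Convergence rates over Sobolev spaces

For an integer $k\ge1$ and $L>0$, let $W^{per}(k,L)$ be the set of functions in the periodic Sobolev space of order $k$ with $\|\beta\|^2+\|\beta^{(k)}\|^2\le L^2$. It is the ellipsoid with
$$\alpha_j^2=L^2/\big(1+(2\pi\lfloor j/2\rfloor)^{2k}\big).$$

**Theorem 4.** *Let $\Theta=W^{per}(k,L)$ and $\Gamma\varphi_j=\lambda_j\varphi_j$, with $(\lambda_j)$ nonincreasing.*

**Polynomial case.** *Suppose that $\lambda_j\sim c\,j^{-2a}$ with $c>0$ and $a>1/2$. Put $s=k+a$, $Q=cL^2\pi^{-2k}$ and*
$$\Pi(n):=\big((2s+1)Q\big)^{\frac1{2s+1}}\Big(\frac{s\,\sigma^2}{(s+1)\,n}\Big)^{\frac{2s}{2s+1}} .$$
*Then*
$$\frac{\sigma^2C_n}n\sim\Pi\Big(\frac n{2s+2}\Big),\qquad\frac{\sigma^2H_n}n\sim\Pi\Big(\frac{s\,n}{(s+1)(2s+1)}\Big)=(2s+1)\,Q^{\frac1{2s+1}}\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+1}} .$$

**Exponential case.** *Suppose that $\ln\lambda_j\sim-j^{2a}$ with $a>0$. Then*
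$$\frac{\sigma^2C_n}n\sim\frac{\sigma^2H_n}n\sim\frac{2a}{2a+1}\,\frac{\sigma^2(\ln n)^{1+1/2a}}n .$$

*In both cases the predictor of Theorem 3 is asymptotically exactly minimax over $\mathcal P$.*

*Remark 4.* The quantity $\Pi(n)$ is Pinsker's risk, the benchmark for independent Gaussian data (see Goldenshluger and Tsybakov, 2003). For $k=a=1$, the least favourable dependence between the curves costs as much as discarding five observations out of six. In the polynomial case,
$$H_n/C_n\to(1+1/(2s))^{2s/(2s+1)}<5/4,$$
so dependent errors add little. In the exponential case, the rate $(\ln n)^{1/2a}/n$ of Brunel and Roche (2015) is unattainable under stationarity alone, even with i.i.d. errors.

*Proof.* Let $\nu(y)=\#\{j:\rho_j>y\}$. Then
$$\sum_j\ln_+\frac{\rho_j}y=\int_y^\infty\frac{\nu(z)}z\,dz,\qquad\sum_j\Big(1-\frac y{\rho_j}\Big)_+=y\int_y^\infty\frac{\nu(z)}{z^2}\,dz .\tag{10}$$

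In the polynomial case $\rho_j\sim Qj^{-2s}$, so $\nu(y)\sim(Q/y)^{1/2s}$ as $y\to0$. The two sums in (10) are equivalent to $2s\,\nu(y)$ and $\frac{2s}{2s+1}\nu(y)$. We have $D\sim(nQ/\sigma^2)^{1/(2s+1)}$, and Lemma 1 gives $H_n\sim(2s+1)D$. With $J=\nu(\sigma^2u_*/N)$, we get $u_*\sim\frac{2s}{2s+1}J$ and $J^{2s}u_*\sim D^{2s+1}$. Hence
$$C_n\sim2sJ\sim2s\,(1+1/(2s))^{1/(2s+1)}D .$$

In the exponential case $\nu(y)\sim(\ln(1/y))^{1/2a}$, so the first sum in (10) is equivalent to $\frac{2a}{2a+1}(\ln(1/y))^{1+1/2a}$. For $n$ large, both $D$ and $u_*$ lie between $1$ and $\#\{j:r_j\ge1\}=O((\ln n)^{1/2a})$. Lemma 1 gives the result.

The growth condition of Theorem 3 holds in both cases. □

## A Technical lemmas and proofs

*Proof of Lemma 1.* For any $J\ge1$,
$$H_n\ge\min_u\Big\{u+\sum_{j\le J}\ln(r_j/u)\Big\}=J+\sum_{j\le J}\ln(r_j/J).$$
The choice $J=D$ gives $H_n\ge V$. The choice $u=D+1$ in the definition of $H_n$ gives $H_n\le V+1$.

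The weights $p_j=(1/u_*-1/r_j)_+$ satisfy the Kuhn–Tucker conditions of the concave problem defining $C_n$, which proves the formula for $C_n$. Next, $u_*=\sum_j(1-u_*/r_j)_+\le C_n$, because $1-1/y\le\ln y$. The inequality $\ln(1+rp)\le up+\ln_+(r/u)$ gives $C_n\le H_n$.

For each fixed $J$, we have $C_n\ge\sum_{j\le J}\ln(r_j/J)=J\ln n+O(1)$. We also have $D\ge J$ eventually, and $J/u_*\le1+\sum_{j\le J}1/r_j\to1$. This proves the three divergences. The last assertion follows from $\#\{j:r_j\ge u\}\le N\operatorname{tr}T/(\sigma^2u)$, applied with $u=D$ and $u=u_*$. □

*Proof of Lemma 2.* Let $h_t=x_t'G_{t-1}x_t$. By induction and the Sherman–Morrison formula,
$$0\le h_t\le\delta,\qquad G_t^{-1}=G_{t-1}^{-1}+w_tx_tx_t',\qquad\frac{\det G_t^{-1}}{\det G_{t-1}^{-1}}=1+w_th_t=w_t .$$
Put $d_t=(v-v_t)'G_t^{-1}(v-v_t)$. For a given $t$, put $e=Y_t-g_t^m$ and $g=(v-v_{t-1})'x_t$. By (2) and $w_t(1-h_t)=1$,
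$$d_t-d_{t-1}=-2eg+e^2h_t+w_t(g-eh_t)^2=w_t(e-g)^2-e^2 .$$
Since $e-g=Y_t-v'x_t$, $d_0=|v|^2$ and $d_N\ge0$, summation gives the first inequality.

For the second, $w_t-1\le h_t/(1-\delta)\le(\ln w_t)/(1-\delta)$, and
$$\sum_t\ln w_t=\ln\det\Big(I+\sum_tw_tx_tx_t'\Big)\le\frac1{1-\delta}\ln\det\Big(I+\sum_tx_tx_t'\Big).\qquad\square$$

*Proof of Lemma 3.* We have $|F_t|\le M_t$. If $|Y_t|>M_t$, then $|Y_t|=M_{t+1}$. In all cases,
$$(Y_t-F_t)^2-([Y_t]_t-F_t)^2\le(M_{t+1}-M_t)(M_{t+1}+3M_t)\le2(M_{t+1}^2-M_t^2).$$
These terms sum to at most $2\max_tY_t^2$.

It remains to bound the clipped losses, which all vanish as long as $M_t=0$. Let
$$\Phi_t(\eta)=-\eta^{-1}\ln\sum_m\pi_me^{-\eta\gamma_t(m)},$$
which is nonincreasing in $\eta$. The map $g\mapsto\exp(-\eta_t([Y_t]_t-g)^2)$ is concave on $[-M_t,M_t]$. Jensen's inequality thus gives
$$([Y_t]_t-F_t)^2\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t).$$
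At the first index with $M_t>0$ we have $\Phi_{t-1}\equiv0$. Afterwards $\eta_t\le\eta_{t-1}$, so $\Phi_{t-1}(\eta_t)\ge\Phi_{t-1}(\eta_{t-1})$. The clipped losses therefore sum to at most
$$\Phi_N(\eta_N)\le\gamma_N(m)+8M_N^2\ln(1/\pi_m).$$
Finally, $\gamma_N(m)\le\sum_t(Y_t-g_t^m)^2$, because projections are contractions. □

*Proof of Lemma 4.* We argue by duality with Gaussian priors, as Pathak *et al.* (2024) do for random designs. Consider the predictors $\hat Y_c=\sum_{i=1}^nc_iY_i$, where $c$ is a bounded measurable function of $X_1,\dots,X_N$. Put $\zeta_i=\Lambda X_i$ and $\zeta^c=\zeta_N-\sum_ic_i\zeta_i$. Let $\mathcal S$ be the set of nonnegative operators with trace at most one, and define
$$\mathcal L(c,S)=\mathbf E\big[\langle S\zeta^c,\zeta^c\rangle+\sigma^2|c|^2\big],\qquad S\in\mathcal S .$$
Then $R(\hat Y_c,P,\Lambda\vartheta)=\mathcal L(c,\vartheta\otimes\vartheta)$.

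The set $\mathcal S$ is convex, and weak-* compact in the dual of the space of compact operators. The function $\mathcal L$ is convex in $c$. It is affine and weak-* continuous in $S$, because $\mathbf E[\zeta^c\otimes\zeta^c]$ is compact. Under these conditions the minimax theorem of Fan (1953) gives $\inf_c\max_S\mathcal L=\max_S\inf_c\mathcal L$. It suffices to bound $\inf_c\mathcal L(c,S)$ for a fixed $S$.

Consider the Kalman recursion
$$S_0=S/\sigma^2,\qquad h_t=\langle S_{t-1}\zeta_t,\zeta_t\rangle,\qquad S_t=S_{t-1}-\frac{S_{t-1}\zeta_t\otimes S_{t-1}\zeta_t}{1+h_t}.$$
For fixed curves, the minimum of $\langle S\zeta^c,\zeta^c\rangle+\sigma^2|c|^2$ over $c\in\mathbf R^n$ is the posterior variance of $\langle\vartheta,\zeta_N\rangle$ when $\vartheta\sim\mathcal N(0,S)$ and the errors are Gaussian. It equals $\sigma^2h_N$. Replacing the minimizer by $0$ where it is large, and using dominated convergence, we get $\inf_c\mathcal L(c,S)=\sigma^2\mathbf Eh_N$. Restricting $c$ to its last $t-1$ coordinates and using stationarity shows that $\mathbf Eh_N\le\mathbf Eh_t$ for all $t\le N$.

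Since $h-\ln(1+h)\le h^2/(1+h)$,
$$h_t-\ln(1+h_t)\le\|\zeta_t\|^2\,\frac{\|S_{t-1}\zeta_t\|^2}{1+h_t}=\|\zeta_t\|^2(\operatorname{tr}S_{t-1}-\operatorname{tr}S_t).$$
Summing over $t$ gives
$$\sum_{t=1}^Nh_t\le\ln\det\Big(I+\sigma^{-2}\sum_{t=1}^NS^{1/2}\zeta_t\otimes S^{1/2}\zeta_t\Big)+\sigma^{-2}\max_t\|\zeta_t\|^2 .$$
We have $\mathbf E[\zeta_t\otimes\zeta_t]\preceq T$. By concavity and Hadamard's inequality, the expectation of the first term is at most
$$\ln\det\big(I+N\sigma^{-2}T^{1/2}ST^{1/2}\big)\le\sum_j\ln\big(1+r_j\langle Se_j,e_j\rangle\big)\le C_n .$$
Remark 1 bounds the expectation of the second term, which completes the proof. □

The next lemma provides the least favourable errors. For integers $1\le B<\ell/2$, let $\mathsf F$ be the $\ell\times2B$ matrix with orthonormal columns
$$\big(\sqrt{2/\ell}\,\cos(2\pi bt/\ell)\big)_{0\le t<\ell},\qquad\big(\sqrt{2/\ell}\,\sin(2\pi bt/\ell)\big)_{0\le t<\ell},\qquad b=1,\dots,B .$$

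**Lemma 5.** *Suppose that $w:=2(B+1)/\ell\le1/2$, and let $\eta=((1+\ln B)/B)^{1/2}$. There is a centred stationary Gaussian sequence $(z_i)$ of variance one with the following property. If $\Sigma$ is the conditional covariance matrix of $(z_0,\dots,z_{\ell-1})$ given $(z_i)_{i<0}$, then for every positive definite $2B\times2B$ matrix $Z$,*
$$\ln\det(\Sigma+\mathsf FZ\mathsf F')\ge\ln\det Z+2B(1-w-2\eta)-\ln B .$$

*Proof.* We define the spectral density, with respect to $d\omega/2\pi$ on $[-\pi,\pi]$, by
$$f(\omega)=\eta\quad\text{if }|\omega|\le\pi w,\qquad f(\omega)=\frac{1-\eta w}{1-w}\quad\text{otherwise}.$$
It integrates to one and is bounded by $2$. By the Kolmogorov–Szegő formula, the one-step prediction variance is $\exp\int\ln f\,d\omega/2\pi$, and $\det\Sigma$ is its $\ell$-th power. Using $\ln y\ge1-1/y$, we get
$$\ln\det\Sigma\ge(2B+2)\ln\eta+2B(1-w)(1-\eta).\tag{11}$$

The Fejér kernel $\mathcal K(\omega)=\ell^{-1}|\sum_{t<\ell}e^{it\omega}|^2$ has total mass one and is at most $\pi^2/(\ell\omega^2)$ on $[-\pi,\pi]$. Its mass outside $[-2\pi q/\ell,2\pi q/\ell]$ is thus at most $1/(2q)$. Since $\Sigma$ is dominated by the unconditional covariance matrix,
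$$\frac{\operatorname{tr}(\mathsf F'\Sigma\mathsf F)}{2B}\le\frac1B\sum_{b=1}^B\int\mathcal K\Big(\omega-\frac{2\pi b}\ell\Big)f(\omega)\frac{d\omega}{2\pi}\le\eta+\frac1B\sum_{b=1}^B\frac1{B+1-b}\le\eta+\eta^2 .$$
By the inequality between arithmetic and geometric means,
$$\ln\det(\mathsf F'\Sigma\mathsf F)\le2B\ln\eta+2B\eta .\tag{12}$$

Finally, $\mathsf F'\mathsf F=I$ implies $\mathsf F'\Sigma^{-1}\mathsf F\succeq(\mathsf F'\Sigma\mathsf F)^{-1}$. Hence
$$\det(\Sigma+\mathsf FZ\mathsf F')=\det\Sigma\,\det\big(I+Z^{1/2}\mathsf F'\Sigma^{-1}\mathsf FZ^{1/2}\big)\ge\frac{\det\Sigma\,\det Z}{\det(\mathsf F'\Sigma\mathsf F)} .$$
The result follows from (11), (12) and $2\ln\eta\ge-\ln B$. □

*Proof of Proposition 1.* We treat both cases together, with the following notation.

- In case (a), $W=V$, $u=D$ and $p_j=D^{-1}\mathbf 1_{\{j\le D\}}$.
- In case (b), $W=C_n$, $u=u_*$ and $p_j=(1/u-1/r_j)_+$.

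Let $J$ be the number of nonzero $p_j$, and put $y_j=r_jp_j$. In both cases $\sum_jp_j=1$ and $p_j\le1/u$, and $(y_j)$ is nonincreasing with $y_1=O(n)$. By Lemma 1, for $n$ large, $1\le u\le W\le J(1+\ln r_1)$. The same lemma gives $J=o(n)$ and $W/\ln n\to\infty$. Define
$$K=\big\lfloor(W/\ln n)^{1/2}\big\rfloor,\quad B=\Big\lfloor\frac J{2K}\Big\rfloor,\quad\ell=\Big\lceil\frac N{K-1}\Big\rceil,\quad\Delta=W^{3/4}(\ln n)^{1/4},\quad c=\frac u{u+\Delta}.$$
Since $K^2=O(J)$, we have
$$K\to\infty,\quad B\to\infty,\quad B/\ell\to0,\quad N\le K\ell\sim n,\quad K\ln n+\Delta=o(W).\tag{13}$$

**Construction of the sample.** For $X\sim\mathcal N(0,\Gamma)$, the scores $\xi_j=\langle\Lambda e_j,X\rangle/\sqrt{\rho_j}$ are independent and standard Gaussian. We can write
$$X=\sum_{j\le2KB}\xi_j\,\frac{\Gamma\Lambda e_j}{\sqrt{\rho_j}}+X^\perp,\tag{14}$$
where $X^\perp$ is independent of $(\xi_j)_{j\le2KB}$ and orthogonal to $\Lambda e_1,\dots,\Lambda e_{2KB}$. We split these scores into $B$ consecutive blocks of size $2K$, and take the following independent variables:

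- a phase $U$, uniform on $\{0,\dots,K\ell-1\}$;
- for each $b\le B$, a Haar-distributed orthogonal matrix of size $2K$, with columns $O_{b,1},\dots,O_{b,2K}$;
- for each $b\le B$, a radius $\chi_b>0$ whose square is chi-square with $2K$ degrees of freedom;
- i.i.d. copies $X_i^\perp$ of $X^\perp$.

For $i\in\mathbf Z$, write $(i+U)\bmod K\ell=\kappa\ell+t$, with $0\le\kappa<K$ and $0\le t<\ell$. We call $\kappa$ the *regime* and $t$ the *age* at time $i$. The curve $X_i$ is defined by (14), with remainder $X_i^\perp$ and with $b$-th block of scores
$$\chi_b\big(\cos(2\pi bt/\ell)\,O_{b,2\kappa+1}+\sin(2\pi bt/\ell)\,O_{b,2\kappa+2}\big).\tag{15}$$
The sequence $(X_i)$ is stationary because $U$ is uniform. Given $U$, the vector in parentheses in (15) is uniform on the unit sphere. The blocks are therefore independent and standard Gaussian, so $X_i\sim\mathcal N(0,\Gamma)$.

The errors are $\varepsilon_i=\sigma z_i$, independent of the curves. In case (a), $(z_i)$ is the sequence of Lemma 5. In case (b), the $z_i$ are i.i.d. standard Gaussian and we put $\Sigma=I$. This defines the two laws.

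**Reduction to a Bayes risk.** Independently of the sample, draw
$$\beta=\sum_{j\le2KB}\theta_j\,\frac{\Lambda e_j}{\sqrt{\rho_j}},$$
where the $\theta_j$ are independent and $\theta_j\sim\mathcal N(0,c\sigma^2y_{2Kb}/N)$ for $j$ in block $b$. The variance of $\theta_j/\sqrt{\rho_j}$ is at most $cy_j/r_j=cp_j$. Hence, with independent standard Gaussian variables $g_j$,
$$\mathbf P(\beta\notin\Theta)\le\mathbf P\Big(\sum_jup_j\,(g_j^2-1)>\Delta\Big).$$
Lemma 1 of Laurent and Massart (2000) states that, for $a_j\ge0$ and $x>0$,
$$\mathbf P\Big(\sum_ja_j(g_j^2-1)\ge2\Big(x\sum_ja_j^2\Big)^{1/2}+2x\max_ja_j\Big)\le e^{-x}.$$
Here $a_j=up_j\le1$ and $\sum_ja_j^2\le u\le W$. Since $(W\ln n)^{1/2}+\ln n=o(\Delta)$, we get $\mathbf P(\beta\notin\Theta)\le n^{-4}$ for $n$ large.

Let $\hat Y$ be any predictor and $\bar Y$ its projection on $[-n,n]$. Under the joint law of $\beta$ and the sample,
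$$\mathbf E(Y_N-\bar Y)^2\le\mathbf E\big[(Y_N-\hat Y)^2\mathbf 1_{\{\beta\in\Theta\}}\big]+4n^2\,\mathbf P(\beta\notin\Theta)+4\,\mathbf E\big[Y_N^2\mathbf 1_{\{|Y_N|>n\}}\big].$$
Given $\beta$, the response $Y_N$ is centred Gaussian with variance $\sigma^2+|\theta|^2$, and $\mathbf E|\theta|^4\le3\rho_1^2$. So $\mathbf EY_N^4$ is bounded, and the last two terms are $O(n^{-2})$. If $\mathcal E_n$ denotes the Bayes mean squared error for predicting $Y_N$, we obtain
$$\inf_{\hat Y}\sup_{\beta\in\Theta}R(\hat Y,P_n,\beta)\ge\mathcal E_n-\sigma^2-O(n^{-2}).\tag{16}$$

**Reduction to a determinant.** Let $\kappa$ and $t$ be the regime and the age at time $N$, and put $i_0=N-t$. Let $\theta_{b,q}$ be the inner product of the $b$-th block of $\theta$ with $O_{b,q}$. Given all the variables defining the curves, the $\theta_{b,q}$ are independent and centred Gaussian, with variances $c\sigma^2y_{2Kb}/N$.

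Let $\mathcal F$ be the $\sigma$-field generated by the variables defining the curves, the errors $(\varepsilon_i)_{i<i_0}$, and the $\theta_{b,q}$ with $q\notin\{2\kappa+1,2\kappa+2\}$. The $(K-1)\ell\ge N$ times preceding $i_0$ belong to regimes other than $\kappa$. Consequently $Y_i$ is $\mathcal F$-measurable for $1\le i<i_0$, and
$$\mathcal E_n\ge\mathbf E\operatorname{Var}\big(Y_{i_0+t}\mid\mathcal F,Y_{i_0},\dots,Y_{i_0+t-1}\big).$$
By (15), given $\mathcal F$, the vector $(Y_{i_0},\dots,Y_{i_0+\ell-1})$ is Gaussian with covariance matrix $\sigma^2(\Sigma+\mathsf FZ\mathsf F')$. Here $Z$ is diagonal and contains twice each of the numbers
$$Z_b=\frac\ell2\,\chi_b^2\,\frac{c\,y_{2Kb}}N\ \ge\ c\,y_{2Kb}\,\frac{\chi_b^2}{2K}.$$

Denote by $\sigma^2d_0,\dots,\sigma^2d_{\ell-1}$ the successive conditional variances of this vector. They depend only on the radii, and $\prod_qd_q=\det(\Sigma+\mathsf FZ\mathsf F')$. The age $t$ is uniform and independent of the radii. Since $d-1\ge\ln d$,
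$$\mathcal E_n-\sigma^2\ge\frac{\sigma^2}\ell\sum_{q=0}^{\ell-1}\mathbf E(d_q-1)\ge\frac{\sigma^2}{K\ell}\,\Omega,\qquad\text{where }\ \Omega:=K\,\mathbf E\ln\det(\Sigma+\mathsf FZ\mathsf F').\tag{17}$$
By (13), (16), (17) and Lemma 1, it remains to prove that $\Omega\ge W-o(W)$.

**Control of the determinant.** The digamma function at $K$ is at least $\ln K-1/K$, so $\mathbf E\ln(\chi_b^2/2K)\ge-1/K$. With $c'=ce^{-1/K}$, it follows that
$$\mathbf E\ln Z_b\ge\ln(c'y_{2Kb}),\qquad u\ln(1/c')\le\Delta+u/K=o(W).\tag{18}$$
Also, any nonnegative nonincreasing sequence $(l_j)_{j\le J}$ satisfies
$$2K\sum_{b=1}^Bl_{2Kb}\ge\sum_{j\le J}l_j-2Kl_1 .\tag{19}$$

In case (a), $y_j\ge1$ for $j\le D=J$. The numbers $w$ and $\eta$ of Lemma 5 tend to zero by (13). Lemma 5, (18) and (19) give
$$\Omega\ge\sum_{j\le D}\ln y_j-2K\ln y_1-D\ln(1/c')+(D-2K)-D(w+2\eta)-K\ln B=V-o(V).$$

In case (b), $\Omega=2K\sum_b\mathbf E\ln(1+Z_b)$. The map $x\mapsto\ln(1+e^x)$ is convex and increasing, so (18) and (19) give
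$$\Omega\ge\sum_j\ln(1+c'y_j)-2K\ln(1+y_1).$$
Moreover,
$$\ln(1+y)-\ln(1+c'y)\le\frac y{1+y}\ln(1/c')\qquad\text{and}\qquad\sum_j\frac{y_j}{1+y_j}=u .$$
Therefore $\Omega\ge C_n-u\ln(1/c')-O(K\ln n)=C_n-o(C_n)$. □

*Remark 5.* The sequence of curves built above is neither jointly Gaussian nor ergodic. Non-ergodicity plays no role in the bound. Redraw $U$, the matrices and the radii at the times of an independent Bernoulli process of rate $n^{-3}$. The curves keep their marginal law and become geometrically mixing, at a rate depending on $n$. With probability at least $1-n^{-2}$ no redrawing occurs at times $2,\dots,N$, so both lower bounds are unchanged.
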